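# Exact worst-case rates of second-order gradient sampling on convex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gebken's second-order gradient sampling method minimizes a maximum of second-order Taylor expansions over a ball. When too little decrease is predicted, it multiplies the radius and a tolerance by fixed factors $\kappa_\varepsilon,\kappa_\tau\in(0,1)$. We determine its worst-case error after $N$ accepted steps for convex functions with bounded level sets and with Hessians that are bounded where they exist. With $\gamma=\ln\kappa_\tau/\ln\kappa_\varepsilon$, this error has order $N^{-\min\{\gamma,1/\gamma\}}$, both for the theoretical and for the practical version of the method. If the Hessians are deleted from the model, the order is $N^{-\gamma}$. We also find the exact rates under growth conditions of every order $p\ge2$. For each $\gamma>1$, we construct a strongly convex $C^2$ function of two variables, with condition number as close to 1 as desired, on which the theoretical version converges only sublinearly.

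## 1 Introduction

Gradient sampling [3] treats a nonsmooth objective $f$ by collecting gradients from a ball around the current iterate. Gebken [6] proposed to collect entire second-order Taylor expansions and to minimize their maximum over the ball. His theoretical method uses all expansions in the ball, and his practical method uses finitely many. For convex $f$ with bounded level sets and locally bounded Hessians, he proved that the values generated by the theoretical method converge to the minimum ([6], Theorem 4.3). He asked for an analysis of the rates of both methods, to verify the improvement seen in his experiments.

Rates are known for several related methods. In [10], local linear convergence of first-order gradient sampling was studied for finite maxima of smooth functions. In [7], the distance to a minimizer was bounded in terms of the radius and the tolerance, under growth and semismoothness assumptions. In [11], a bundle Newton method was shown to converge locally quadratically on nondegenerate finite maxima. Closest to [6] is the work of Gebken and Ulbrich [8, 9]. They obtain superlinear convergence of serious steps with maxima of Taylor expansions, assuming growth and using a different radius schedule. For second-order models, they require a representation of $f$ as a maximum of functions with uniformly bounded third derivatives. To our knowledge, no rate is known for the methods of [6] on the function class of [6].

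In this article, we will determine these rates. They depend on $\gamma=\ln\kappa_\tau/\ln\kappa_\varepsilon$, where $\kappa_\varepsilon$ and $\kappa_\tau$ are the reduction factors of the radius and the tolerance. The table shows the worst-case error after $N$ accepted steps in two cases of Theorem 5.1. In each row, $f$ is convex with bounded level sets and bounded Hessians.

| Class | Model | $\gamma<1$ | $\gamma=1$ | $\gamma>1$ |
|---|---|---|---|---|
| no growth condition | with Hessians | $N^{-\gamma}$ | $N^{-1}$ | $N^{-1/\gamma}$ |
| no growth condition | without Hessians | $N^{-\gamma}$ | $N^{-1}$ | $N^{-\gamma}$ |
| quadratic growth | with Hessians | $N^{-2\gamma/(1-\gamma)}$ | linear | $N^{-2/(\gamma-1)}$ |
| quadratic growth | without Hessians | $N^{-2\gamma/(1-\gamma)}$ | at least linear | at least linear |

Thus the Hessians never improve the worst-case order, and for $\gamma>1$ they make it worse. The lower bounds in the last column are our main contribution. They concern tolerances that are small relative to the radius. (The experiments in [6] start with a ratio of $10^{-6}$, although they keep the tolerance fixed.) We also show that no other rule for the radius lets descent steps of the full model beat the middle column.

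Two ideas from earlier work are relevant. Firstly, oracle lower bounds show that merely bounded Hessians need not help an algorithm [1]. Such bounds cannot give our last column, since gradient descent is much faster on our smooth examples. Secondly, prescribing a run and then fitting a function to it is a standard way to build examples [5, 12]. The additional difficulty here is that the theoretical method sees every Taylor expansion in the ball. We alter the Hessian near two points just inside the boundary, placed so that neighboring iterates cannot see them. These two expansions hold the minimizer of the model barely below the current level.

Throughout, we count accepted steps, and our upper bounds do not bound the number of additional samples taken by the practical method. Our examples have no uniform bound on third derivatives, so they do not contradict [8, 9].

Section 2 recalls the methods and defines the function classes. Sections 3 and 4 contain the upper and lower bounds. Section 5 combines them and constructs the single function with sublinear convergence. Section 6 lists some remaining questions.

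## 2 Basic concepts

Let $f:\mathbb R^n\to\mathbb R$ be convex and twice differentiable on a set $\mathcal D$ of full measure, with locally bounded Hessians. Let $B_\varepsilon(x)$ be the closed Euclidean ball. The *second-order $\varepsilon$-jet* of [6] is

$$
\mathcal J^2_\varepsilon f(x)=\bigcap_{\delta>\varepsilon}\overline{\{(y,f(y),\nabla f(y),\nabla^2f(y)):y\in B_\delta(x)\cap\mathcal D\}},
$$

where $\mathcal D$ contains all points of twice differentiability. A nonempty compact subset $W$ of the jet defines the model

$$
\mathcal T^W(z)=\max_{(y,f(y),\xi,H)\in W}\ f(y)+\xi^\top(z-y)+\tfrac12(z-y)^\top H(z-y).
$$

For the full jet we write $\mathcal T_{x,\varepsilon}$. The jet is compact, and its elements satisfy $y\in B_\varepsilon(x)$, $\xi\in\partial f(y)$ and $H\succeq0$. For each $y\in B_\varepsilon(x)$, it contains the nonempty set $\mathcal J^2_0f(y)$. Hence $\mathcal T_{x,\varepsilon}\ge f$ on the ball (see [6], Section 3). If $f$ is $C^2$ near $y$, the only expansion centered at $y$ is the Taylor polynomial, which we denote by $Q_y$.

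Fix $\varepsilon_0,\tau_0>0$ and $\kappa_\varepsilon,\kappa_\tau,c\in(0,1)$. In *stage* $j$, the radius is $\varepsilon_j=\varepsilon_0\kappa_\varepsilon^j$ and the tolerance is $\tau_j=\tau_0\kappa_\tau^j$. Both methods start at $x^0$ in stage 0. Let $\theta$ and $\bar z$ be the minimal value and a minimizer of the current model on $B_{\varepsilon_j}(x^i)$.

**Theoretical method** ([6], Algorithm 1). Use the model $\mathcal T_{x^i,\varepsilon_j}$. If $f(x^i)-\theta<\tau_j\varepsilon_j$, pass to stage $j+1$. Otherwise, accept $x^{i+1}=\bar z$. Repeat.

**Practical method** ([6], Algorithm 3). Start with $W=\emptyset$.

1. Remove from $W$ all elements centered outside $B_{\varepsilon_j}(x^i)$, and add an arbitrary element of $\mathcal J^2_0f(x^i)$.
2. Minimize $\mathcal T^W$ on the ball. If $f(x^i)-\theta<\tau_j\varepsilon_j$, pass to stage $j+1$ and go to 1.
3. If $f(\bar z)>f(x^i)+c(\theta-f(x^i))$, add an arbitrary element of $\mathcal J_0^2f(\bar z)$ to $W$ and go to 2. We call this a *null step*.
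4. Accept $x^{i+1}=\bar z$ and go to 1.

The *first-order variant* of either method replaces every $H$ in the model by $0$. For the theoretical method, this amounts to minimizing $f$ itself on the ball, as in [4].

**Definition 2.1.** Let $p\in[2,\infty]$ and $K,D,G>0$. The class $\mathcal C_p(K,D,G)$ consists of all pairs $(f,x^0)$, in any dimension, where $f$ is as above, has bounded level sets, and satisfies the following conditions. Here $f^*=\min f$, $X^*=\arg\min f$ and $S=\{f\le f(x^0)\}$.

- $f(x^0)-f^*\le G$.
- $\|\nabla^2f(y)\|\le K$ for all $y\in\mathcal D$ with $\operatorname{dist}(y,S)\le2\varepsilon_0$.
- $\operatorname{dist}(x,X^*)\le D(f(x)-f^*)^{1/p}$ on $S$. For $p=\infty$, the right-hand side is $D$.

Every function covered by Theorem 4.3 of [6] belongs, with any starting point, to such a class with $p=\infty$.

For a given method and class, let $E(N)$ be the supremum of $f(x^N)-f^*$ over the class and all possible runs. If a run has fewer than $N$ accepted steps, $x^N$ denotes its last iterate. We write

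$$
\gamma=\frac{\ln\kappa_\tau}{\ln\kappa_\varepsilon},\qquad \Gamma=\max\{\gamma,1/\gamma\},\qquad q=\frac1{p-1}\in[0,1].
$$

Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ may depend on the parameters of the method and the class, but not on $f$ or $n$. In particular, $\tau_j\asymp\varepsilon_j^\gamma$.

## 3 Upper bounds

In this section, we will bound the error at the end of a stage and then count the steps in each stage.

**Lemma 3.1.** *Let $(f,x^0)\in\mathcal C_p(K,D,G)$. For both methods and their first-order variants, an accepted step in stage $j$ decreases $f$ by at least $c\tau_j\varepsilon_j$. Every stage ends, and stage $j$ ends at a point $x$ with*

$$
f(x)-f^*\le g_j:=\max\{\mu_j\varepsilon_j,\ (D\mu_j)^{1+q}\}.
$$

*Here $\mu_j=\tau_j+2K\varepsilon_j$ for the two methods, and $\mu_j=\tau_j$ for their first-order variants.*

*Proof.* The decrease follows from the acceptance tests and, for the theoretical method, from $f(\bar z)\le\theta$. So each stage has finitely many accepted steps.

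Sequences of null steps are finite by a compactness argument as in [9], Lemma 4.1. Indeed, let $z$ and $z'$ be an earlier and a later null step at the same iterate and radius. If $L$ is a Lipschitz constant of $f$ near the ball, then

$$
f(z')-2L\|z'-z\|\le\mathcal T^W(z')=\theta<f(z')-(1-c)\tau_j\varepsilon_j .
$$

Thus the null steps are uniformly separated points of a compact ball.

Since $\mathcal T^W\le f+2K\varepsilon_j^2$ on the ball, a stage can only end at $x$ if $\min_{B_{\varepsilon_j}(x)}f>f(x)-\mu_j\varepsilon_j$. For the first-order variants, the same follows from $\mathcal T^W\le f$. Put $g=f(x)-f^*$ and $r=\operatorname{dist}(x,X^*)$. Convexity along the segment from $x$ to a nearest minimizer gives

$$
g\le\mu_j\max\{\varepsilon_j,r\}\le\mu_j\max\{\varepsilon_j,Dg^{1/p}\}.
$$

The claim follows because $(1-1/p)^{-1}=1+q$. $\square$

**Lemma 3.2.** *For both methods, $E(N)=O(N^{-(1+q)/(\Gamma-q)})$ if $\Gamma>q$. For their first-order variants, $E(N)=O(N^{-(1+q)/(1/\gamma-q)})$ if $1/\gamma>q$. In the remaining cases, $E(N)=O(e^{-aN})$ for some $a>0$.*

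*Proof.* Let $S_j$ be the number of accepted steps in stages $0,\dots,j$, and put $S_{-1}=0$ and $g_{-1}=G$. By Lemma 3.1,

$$
S_j-S_{j-1}\le\frac{g_{j-1}}{c\tau_j\varepsilon_j},\qquad f(x^N)-f^*\le g_j\quad\text{for }N\ge S_j .
$$

Let $\kappa=\max\{\kappa_\varepsilon,\kappa_\tau\}$. Then $\tau_j\varepsilon_j\asymp\kappa^{(1+\Gamma)j}$, and $g_j=O(\kappa^{(1+q)j})$ because $q\le1$. Hence $S_j=O(\kappa^{-(\Gamma-q)j})$ if $\Gamma>q$, and $S_j=O(j+1)$ otherwise. Taking the largest $j$ for which this bound is at most $N$ proves the claim for the two methods.

For the first-order variants, $S_j-S_{j-1}=O(1+\varepsilon_j^{\gamma q-1})$. If $\gamma q<1$, then $S_j=O(\varepsilon_j^{\gamma q-1})$ and $g_j=O(\varepsilon_j^{\gamma(1+q)})$. Otherwise $S_j=O(j+1)$. We conclude in the same way. $\square$

## 4 Lower bounds

We will now show that these estimates are attained. Throughout this section, let $K\ge500$, $D\ge2$ and $G\ge1$.

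All examples verify Definition 2.1 in the same way. Suppose that for some $\sigma\in(0,1]$,

$$
\lambda=\sigma^{1-q},\qquad f(0)=0,\qquad f\ge\tfrac\lambda4\|\cdot\|^2,\qquad f(x^0)\le\sigma^{1+q}. \tag{1}
$$

Then $f(x^0)-f^*\le1$, and every $x\in S$ satisfies

$$
\|x\|\le2\sigma^q\left(\frac{f(x)}{\sigma^{1+q}}\right)^{1/2}\le2\sigma^q\left(\frac{f(x)}{\sigma^{1+q}}\right)^{1/p}=2f(x)^{1/p}.
$$

So for a convex example, it suffices to check (1) and the conditions on the Hessian.

### 4.1 Two limits on the step length

The first limit comes from the tolerance and is already present for quadratic functions.

**Lemma 4.1.** *If $1/\gamma>q$, then $E(N)\gtrsim N^{-(1+q)/(1/\gamma-q)}$ for both methods and their first-order variants.*

*Proof.* Let $f(t)=\lambda t^2/2$ and $x^0=\sigma^q$, with $\lambda=\sigma^{1-q}$. All iterates satisfy $|f'(x^i)|\le\sigma$. The model lies above the tangent at $x^i$, so a step can only be accepted if $\tau_j\le\sigma$. Its length is then at most $C\sigma^{1/\gamma}$, where $C=\varepsilon_0\tau_0^{-1/\gamma}$.

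For large $N$, choose $\sigma\le1$ with $2CN\sigma^{1/\gamma}=\sigma^q$. Then (1) holds, $|x^N|\ge\sigma^q/2$, and $f(x^N)\ge\sigma^{1+q}/8$. $\square$

The second limit comes from the model itself. It applies to arbitrary radii, including the increasing radii suggested in Section 6 of [6].

**Lemma 4.2.** *For every $N\ge1$ there is $(f,x^0)\in\mathcal C_p(K,D,G)$, with $n=1$, that has the following property. If $\mathcal T_{x^i,r_i}(x^{i+1})\le f(x^i)$ for $i<N$, with any radii $r_i\ge0$, then*

$$
f(x^N)-f^*\ge\begin{cases}\frac18N^{-(1+q)/(1-q)},&p>2,\\[2pt] \frac12\,4^{-N},&p=2.\end{cases}
$$

*The same bound holds for the practical method with a suitable choice of the sampled elements.*

*Proof.* Let $\lambda\in(0,1]$, and enumerate the positive rationals as $a_1,a_2,\dots$. Let $U$ be the union of the open intervals with centers $a_k$ and lengths $2^{-k}\lambda a_k/16$. Only intervals with $a_k\le2t$ meet $[0,t]$, so $|U\cap[0,t]|\le\lambda t/8$. Define an even convex function by

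$$
f(0)=0,\qquad f'(t)=\lambda t+8\,|U\cap[0,t]|\quad(t\ge0).
$$

Then $f'$ is 9-Lipschitz and $\lambda|t|\le|f'(t)|\le2\lambda|t|$.

Since $f''=\lambda+8$ on a dense open set, every $\mathcal J^2_0f(t)$ contains an element with $H=\lambda+8$. If a model containing this element is at most $f(t)$ at $z$, then $|z-t|\le|f'(t)|/4\le\lambda|t|/2$. Hence $|x^N|\ge(1-\lambda/2)^N|x^0|$.

For $p=2$, take $\lambda=\sigma=x^0=1$. For $p>2$, take $\lambda=\sigma^{1-q}=1/N$ and $x^0=\sigma^q$, so that $|x^N|\ge\sigma^q/2$. In both cases (1) holds, and the bound follows from $f(t)\ge\lambda t^2/2$. $\square$

### 4.2 Theoretical method

For $\gamma>1$, we must make the method take many short steps without leaving its stage. We use a standard logarithmic cutoff to alter a Hessian near one point.

**Lemma 4.3.** *Let $y\in\mathbb R^n$, $P\succeq0$ and $\delta>0$. There is $b\in C^\infty$, supported in $B_\delta(y)$, with $b(y)=0$, $\nabla b(y)=0$ and $\nabla^2b(y)=P$, such that everywhere*

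$$
|b|\le\delta,\qquad\|\nabla b\|\le\delta,\qquad-\delta\,\mathrm{Id}\preceq\nabla^2b\preceq P+\delta\,\mathrm{Id}.
$$

*Proof.* Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-2]$ and 0 on $[-1,\infty)$. Put $b(y+v)=\frac12\zeta(L^{-1}\ln\|v\|)\,v^\top Pv$ and $b(y)=0$. For $L\ge1$, the cutoff factor has gradient $O(1/(L\|v\|))$ and Hessian $O(1/(L\|v\|^2))$. Thus $\nabla^2b=\zeta P+O(\|P\|/L)$ uniformly. The support lies in $B_{e^{-L}}(y)$, so any sufficiently large $L$ works. $\square$

We will add such bumps to the function

$$
h(t,s)=\tfrac\lambda2t^2+\psi(s).
$$

Here $\lambda\in(0,1]$, and $\psi$ is an even $C^2$ function with $\psi(0)=0$ such that $\psi''\ge1$ is nonincreasing on $[0,\infty)$. By integration by parts, the Taylor polynomial of $h$ at $(t',s)$ has the following values on the $t$-axis:

$$
Q^h_{(t',s)}(t,0)=\tfrac\lambda2t^2-m(s),\qquad m(s):=\int_0^{|s|}u\,(\psi''(u)-\psi''(s))\,du\ge0. \tag{2}
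$$

The gap $m(s)$ leaves room to increase the Hessian. We also put $d_j=\tau_j\varepsilon_j/\sqrt{\kappa_\varepsilon\kappa_\tau}$. A predicted decrease of $d_j$ passes the test in stage $j$ and fails it in all earlier stages.

The next lemma makes the method follow a prescribed sequence on the axis.

**Lemma 4.4.** *Let $I=\{0,\dots,N-1\}$ or $I=\mathbb N_0$. For $i\in I$, let $t_i>t_{i+1}>0$, let $j(i)$ be nondecreasing stage numbers, and let $\omega_i>0$. If $I$ is infinite, assume $\omega_i\to0$. Put*

$$
r_i=\varepsilon_{j(i)},\qquad e_i=\tfrac\lambda2(t_i^2-t_{i+1}^2)-d_{j(i)}.
$$

*Suppose that for all $i\in I$:*

*(a) $e_i\ge0$, $\ t_i-t_{i+1}\le r_i/2$ and $\lambda t_i\le\omega_ir_i/4$;*

*(b) $\omega_ir_i^2/32\le m(s)+e_i\le\omega_ir_i^2/2$ for all $s\in[r_i/2,r_i]$;*

*(c) $10\,\omega_kr_i^2\le e_i$ whenever $j(k)>j(i)$.*

*Then for every $\delta\in(0,\lambda)$ there is $f\in C^2(\mathbb R^2)$ with $f(0)=0$, $\nabla f(0)=0$, $f=h$ on the $t$-axis, and*

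$$
-\delta\,\mathrm{Id}\preceq\nabla^2f-\nabla^2h\preceq(5\sup_i\omega_i+\delta)\,\mathrm{Id},
$$

*such that the theoretical method started at $(t_0,0)$ satisfies $f(x^{i+1})\ge\lambda t_{i+1}^2/4$ for all $i\in I$. If $I$ is finite and $\psi\in C^\infty$, then $f\in C^\infty$.*

*Proof.* **Step 1: The altered expansions.** Choose $s_i$ with $\max\{1/2,\kappa_\varepsilon\}\,r_i<s_i<r_i$, so close to $r_i$ that

$$
s_i^2+\tfrac14(t_i-t_k)^2>r_i^2\qquad\text{for all }k\ne i. \tag{3}
$$

It suffices to check this for $k=i\pm1$. Define

$$
y_i^\pm=(t_i,\pm s_i),\qquad u_i=\sqrt{2(m(s_i)+e_i)},\qquad a_i=\frac{\lambda t_{i+1}}{u_i},\qquad w_i^\pm=\left(a_i,\ \pm\frac{u_i-a_i(t_i-t_{i+1})}{s_i}\right).
$$

By (a) and (b), $\omega_ir_i^2/16\le u_i^2\le\omega_ir_i^2$ and $a_i^2\le\omega_i$. Hence $\|w_i^\pm\|^2\le5\omega_i$.

We have $(w_i^\pm)^\top((t,0)-y_i^\pm)=a_i(t-t_{i+1})-u_i$. So if $w_i^\pm(w_i^\pm)^\top$ is added to the Hessian of $h$ at $y_i^\pm$, the expansion (2) becomes

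$$
\begin{aligned}
\varphi_i(t)&=\tfrac\lambda2t^2-m(s_i)+\tfrac12\big(a_i(t-t_{i+1})-u_i\big)^2\\
&=v_i+\tfrac12(\lambda+a_i^2)(t-t_{i+1})^2,
\end{aligned} \tag{4}
$$

where $v_i=\frac\lambda2t_{i+1}^2+e_i=\frac\lambda2t_i^2-d_{j(i)}$.

**Step 2: Error margins.** For every $t_i$, choose $\eta_i>0$ with $\eta_i\le t_i/4$ and $\eta_i\le|t_i-t_k|/2$ for all $k\ne i$. For $i\in I$, also require $\eta_i\le r_i/2$, $\ s_i^2+\eta_i^2\le r_i^2$, and

$$
\tau_{j(i)}r_i+\tfrac\lambda2\eta_{i+1}^2\ \le\ \tfrac\lambda2t^2-v_i\ <\ \frac{\tau_{j(i)}r_i}{\kappa_\varepsilon\kappa_\tau}\qquad\text{whenever }|t-t_i|\le\eta_i. \tag{5}
$$

This is possible because the middle term equals $d_{j(i)}$ at $t=t_i$, and each $\eta_i$ is subject to finitely many smallness conditions. We call $B_{r_i}((t,0))$ an *$i$-ball* if $|t-t_i|\le\eta_i$. Every $i$-ball contains $y_i^\pm$ and $z_i:=(t_{i+1},0)$.

**Step 3: The function.** Let $b_k$ be given by Lemma 4.3 at $y_k^+$, with $P=w_k^+(w_k^+)^\top$ and a parameter $\delta_k<\min\{\delta,\eta_k,s_k,2^{-k}\}$. Put

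$$
f(t,s)=h(t,s)+\sum_{k\in I}\big(b_k(t,s)+b_k(t,-s)\big).
$$

The supports are pairwise disjoint and miss the axis. If $I$ is infinite, the $C^2$ norms of the summands tend to zero, so the series converges in $C^2$. This gives all stated properties of $f$ except the one about the iterates.

We claim that the $\delta_k$ can be chosen so small that

$$
Q_y(z_i)\le v_i+\tfrac\lambda2\eta_{i+1}^2\qquad\text{for every }y\text{ in an }i\text{-ball}. \tag{6}
$$

Outside the supports, this follows from (2) and $e_i\ge0$. For $y$ in an $i$-ball and in the support around $y_k^\pm$, Lemma 4.3 gives

$$
Q_y(z_i)\le Q^h_y(z_i)+\tfrac12\big((w_k^\pm)^\top(z_i-y)\big)^2+\delta_k(1+2r_i+2r_i^2). \tag{7}
$$

Fix $k$ and distinguish four cases.

- If $j(i)>j(k)$, all $i$-balls lie in the strip $|s|\le\kappa_\varepsilon r_k<s_k$. They miss the two supports for small $\delta_k$.
- If $j(i)=j(k)$ and $i\ne k$, the center $(t,0)$ of an $i$-ball satisfies $|t-t_k|\ge|t_i-t_k|/2$. By (3), these balls also miss the supports for small $\delta_k$, uniformly in $i$.
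- If $i=k$, the right-hand side of (7) tends uniformly to $\varphi_k(t_{k+1})=v_k$ as $\delta_k\to0$.
- If $j(i)<j(k)$, the first two terms on the right of (7) sum to at most $\frac\lambda2t_{i+1}^2+10\omega_kr_i^2\le v_i$, by (2) and (c). There are only finitely many such $i$.

This proves the claim.

**Step 4: The run.** Suppose that the method reaches $x^i=(t,0)$ with $|t-t_i|\le\eta_i$ in a stage at most $j(i)$. This holds for $i=0$.

In any stage $j\le j(i)$, the model at $x^i$ is strongly convex and even in $s$. Its unique minimizer on the ball therefore has the form $(t',0)$. The ball contains $y_i^+$, so by (4),

$$
\theta\ge\varphi_i(t')\ge v_i+\tfrac\lambda2(t'-t_{i+1})^2. \tag{8}
$$

If $j<j(i)$, then (5) and (8) give $f(x^i)-\theta<\tau_j\varepsilon_j$, and the stage ends. If $j=j(i)$, then (6) gives $\theta\le v_i+\frac\lambda2\eta_{i+1}^2$. By (5) the step is accepted, and by (8) it satisfies $|t'-t_{i+1}|\le\eta_{i+1}$.

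This completes the induction. Since $t'\ge\frac34t_{i+1}$, we have $f(x^{i+1})\ge\lambda t_{i+1}^2/4$. $\square$

For the applications, fix an even $C^\infty$ function $\chi$ that is nonincreasing on $[0,\infty)$, equals 1 on $[0,1/4]$ and vanishes on $[1/2,\infty)$. Then

$$
\tfrac1{32}\le\int_0^\infty u\chi(u)\,du\le\tfrac18. \tag{9}
$$

**Lemma 4.5.** *If $\gamma>1$, the theoretical method satisfies $E(N)\gtrsim N^{-(1+q)/(\gamma-q)}$. The bound is attained by $C^\infty$ functions on $\mathbb R^2$ with $0\prec\nabla^2f\preceq2\,\mathrm{Id}$.*

*Proof.* Let $j$ be large and put

$$
\omega=\tfrac18,\qquad\sigma=\tfrac14\omega\varepsilon_j,\qquad\lambda=\sigma^{1-q},\qquad\psi''(s)=1+\omega\chi(s/\varepsilon_j).
$$

Define $t_i>0$ by

$$
\tfrac\lambda2t_i^2=\tfrac12\sigma^{1+q}-2i\,d_j,\qquad0\le i\le N_j:=\left\lfloor\frac{\sigma^{1+q}}{8d_j}\right\rfloor. \tag{10}
$$

We apply Lemma 4.4 with $j(i)=j$, $\omega_i=\omega$ and $\delta=\lambda/4$. We have $e_i=d_j$, $\lambda t_i\le\sigma$ and $t_i\ge t_0/\sqrt2$. Thus $t_i-t_{i+1}\le4d_j/\sigma$. Since $\gamma>1$, we have $d_j=o(\varepsilon_j^2)$. Together with (9), this gives (a) and (b) for large $j$. Condition (c) is void.

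The resulting function satisfies $\frac\lambda2\mathrm{Id}\preceq\nabla^2f\preceq2\,\mathrm{Id}$ and (1). For all $N\le N_j$,

$$
f(x^N)\ge\sigma^{1+q}/8\asymp\varepsilon_j^{1+q},\qquad\text{where }N_j\asymp\varepsilon_j^{q-\gamma}.
$$

The ratios $N_{j+1}/N_j$ are bounded for large $j$. Choosing the least $j$ with $N_j\ge N$ proves the claim. $\square$

### 4.3 Practical method

The practical method need not sample the points used above, so it requires a different example. Its iterates will circle the minimizer. Each iteration will make one null step, whose expansion dictates the next iterate and is then discarded.

**Lemma 4.6.** *If $\gamma>1$, the practical method satisfies $E(N)\gtrsim N^{-(1+q)/(\gamma-q)}$. The bound is attained on $\mathbb R^3$. In the first $N$ iterations of the example, all subproblems have unique solutions and $f$ is smooth near all sampled points.*

*Proof.* Let $j$ be large. Write $\varepsilon=\varepsilon_j\le1$, $\lambda=\varepsilon^{1-q}$ and $\bar s=\sqrt{0.99}\,\varepsilon$. Points of $\mathbb R^3$ are written as $(u,s)$ with $u\in\mathbb R^2$.

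**Step 1: The points.** Define $\varrho_i>0$ by

$$
\lambda\varrho_i^2=\varepsilon^{1+q}-i\,d_j,\qquad0\le i\le N_j:=\left\lfloor\frac{\varepsilon^{1+q}}{2d_j}\right\rfloor.
$$

Then $\lambda\varrho_i\le\varepsilon$ and $\varrho_i\ge\varrho_0/\sqrt2\ge\varepsilon/\sqrt2$. Also, $\varrho_i-\varrho_{i+1}\le d_j/\varepsilon\le\varepsilon/2$ for large $j$. So we can choose $u^i\in\mathbb R^2$ with $\|u^i\|=\varrho_i$ and $\|u^{i+1}-u^i\|=\varepsilon/2$. Put

$$
x^i=(u^i,0),\qquad\nu^i=\Big(-\frac{u^i}{10\varrho_i},\sqrt{0.99}\Big),\qquad y^i=x^i+\varepsilon\nu^i=(v^i,\bar s).
$$

Here $\|\nu^i\|=1$ and $\|v^i\|=\varrho_i-\varepsilon/10$. Since $0.4\,\varepsilon\le\|v^i-u^{i+1}\|\le0.6\,\varepsilon$, we have

$$
\|y^i-x^{i+1}\|>\varepsilon. \tag{11}
$$

**Step 2: A piecewise quadratic function.** Define affine functions $A_i$ for $i\le N_j$ and $C_i$ for $i<N_j$ by

$$
\begin{aligned}
A_i(u,s)&=\lambda\big(u^\top u^i-\tfrac12\varrho_i^2\big)-20\sqrt{0.99}\,\lambda\varrho_i\,s,\\
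C_i(u,s)&=\lambda\big(u^\top v^i-\tfrac12\|v^i\|^2\big)+3\varepsilon^2+\beta_i(s-\bar s),
\end{aligned}
$$

where

$$
\beta_i\bar s=6\varepsilon^2+2\lambda(v^i-u^{i+1})^\top u^{i+1}\in[4\varepsilon^2,8\varepsilon^2]. \tag{12}
$$

Their gradients have norm at most $20\varepsilon$. Let $M$ be the maximum of all $A_i$, all $C_i$ and $0$, and put $f_0=\frac\lambda2\|\cdot\|^2+M$.

The first term of each $A_i$ and $C_i$ is a tangent plane of $\frac\lambda2\|u\|^2$. By (12), $C_i(u,0)\le\frac\lambda2\|u\|^2-\varepsilon^2$. It follows that the only active piece of $M$ is $A_i$ at $x^i$, $C_i$ at $y^i$, and $0$ at the origin. In particular,

$$
f_0(x^i)=\lambda\varrho_i^2,\qquad\nabla f_0(x^i)=-20\lambda\varrho_i\nu^i,\qquad f_0(y^i)\ge f_0(x^i)+2\varepsilon^2. \tag{13}
$$

For the stages $k<j$ we will need the points $z^k=x^0+\min\{\varepsilon_k,20\varrho_0\}\,\nu^0$. They lie strictly beyond $y^0$ on the ray from $x^0$. We treat them in turn. If several pieces of $M$ are active at $z^k$, add their average, raised by a small constant, as a new piece. This makes a single piece active at $z^k$. It changes nothing near any of the finitely many named points where a single piece was already active.

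By convexity and (13), $f_0(z^k)\ge f_0(x^0)+2\varepsilon^2$. Moreover, $\|\nabla f_0(z^k)\|\le21\lambda\varrho_0+20\varepsilon=41\varepsilon$.

**Step 3: The Hessians.** We use the symmetric rank-one secant formula. Put

$$
\Delta^i=y^i-x^{i+1},\qquad w^i=\nabla f_0(y^i)-\lambda\Delta^i=\big(\lambda(v^i+u^{i+1}),\beta_i\big).
$$

Then $\|w^i\|^2\le69\varepsilon^2$ and

$$
(w^i)^\top\Delta^i=\lambda(\|v^i\|^2-\|u^{i+1}\|^2)+\beta_i\bar s\ge2\varepsilon^2 .
$$

So $P_i=w^i(w^i)^\top/((w^i)^\top\Delta^i)$ satisfies $0\preceq P_i\preceq35\,\mathrm{Id}$.

Obtain $f$ from $f_0$ by adding bumps from Lemma 4.3, with matrix $P_i$ at each $y^i$ and matrix $421\,\mathrm{Id}$ at each distinct $z^k$. Take their parameters at most $\lambda/2$ and so small that the supports are disjoint and avoid the origin and all $x^i$.

Then $f$ is the sum of $M$ and a smooth function with Hessians between $\frac\lambda2\mathrm{Id}$ and $500\,\mathrm{Id}$. The function $M$ is locally affine wherever it is differentiable. Hence $f$ satisfies the conditions on the Hessian, and (1) holds with $\sigma=\varepsilon$.

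By construction, $\nabla^2f(y^i)\Delta^i=\nabla f(y^i)$. So $x^{i+1}$ is the unique minimizer of $Q_{y^i}$, and by (12),

$$
\begin{aligned}
Q_{y^i}(x^{i+1})&=f(y^i)-\tfrac12\nabla f(y^i)^\top\Delta^i\\
&=\lambda(v^i)^\top u^{i+1}+3\varepsilon^2-\tfrac12\beta_i\bar s=f(x^{i+1}).
\end{aligned} \tag{14}
$$

Furthermore, $Q_{z^k}\ge f(z^k)-(41\varepsilon)^2/842\ge f(x^0)$ everywhere.

**Step 4: The run.** We have $Q_{x^i}=\frac\lambda2\|\cdot\|^2+A_i\le f_0$. By (13), its unique minimizer on $B_r(x^i)$ is $x^i+\min\{r,20\varrho_i\}\nu^i$.

Consider a stage $k<j$ at $x^0$. If $W$ contains an element centered at some $z^l$, then $\theta\ge f(x^0)$ and the stage ends. Otherwise the trial point is $z^k$. Either the stage ends at once, or $z^k$ is a null step and the stage ends after it. Thus the method reaches stage $j$ at $x^0$, and all $z^k$ are then removed from $W$.

Now suppose that the method is at $x^i$ in stage $j$, with $i<N_j$, and that the centers in $W$ are $x^i$ and possibly some $x^k$ with $k<i$. For such $k$,

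$$
A_k(y^i)\le\lambda\big(\varrho_k\|v^i\|-\tfrac12\varrho_k^2\big)-20\sqrt{0.99}\,\lambda\varrho_k\bar s\le A_i(y^i),
$$

since $\varrho_k\ge\varrho_i\ge\|v^i\|$. Hence the unique trial point is $y^i$. The stage does not end, because

$$
\theta\le\mathcal T^W(x^{i+1})\le f(x^{i+1})=f(x^i)-d_j .
$$

By (13), $y^i$ is a null step. By (14), the enlarged model has the unique minimizer $x^{i+1}$, with value $f(x^{i+1})$. This step is accepted for every $c\in(0,1)$. By (11), $y^i$ is then removed, which completes the induction.

Thus $f(x^N)\ge\varepsilon_j^{1+q}/2$ for $N\le N_j\asymp\varepsilon_j^{q-\gamma}$. We conclude as in Lemma 4.5. $\square$

## 5 The exact rates

Combining the preceding sections gives our main result.

**Theorem 5.1.** *Let $p\in[2,\infty]$, $K\ge500$, $D\ge2$ and $G\ge1$, and fix any $\varepsilon_0,\tau_0>0$ and $\kappa_\varepsilon,\kappa_\tau,c\in(0,1)$. On $\mathcal C_p(K,D,G)$, the following holds for both the theoretical and the practical method as $N\to\infty$.*

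*(i) Unless $p=2$ and $\gamma=1$,*

$$
E(N)\asymp N^{-\frac{1+q}{\max\{\gamma,1/\gamma\}-q}},\qquad q=\frac1{p-1}.
$$

*If $p=2$ and $\gamma=1$, then $\ln(1/E(N))\asymp N$.*

*(ii) The first-order variants satisfy $E(N)\asymp N^{-(1+q)/(1/\gamma-q)}$ if $\gamma q<1$. Otherwise, their worst-case error decreases at least geometrically.*

*The upper bounds hold for all positive $K,D,G$ and do not depend on the dimension. The lower bounds need at most two variables for the theoretical method and three for the practical method.*

*Proof.* The upper bounds are Lemma 3.2. The lower bound in (i) is Lemma 4.1 for $\gamma<1$, Lemma 4.2 for $\gamma=1$, and Lemmas 4.5 and 4.6 for $\gamma>1$. The lower bound in (ii) is Lemma 4.1. $\square$

The rate in (i) is unchanged when $\kappa_\varepsilon$ and $\kappa_\tau$ are interchanged, and it is best exactly when they are equal. It is then $N^{-p/(p-2)}$ for $2<p<\infty$, $N^{-1}$ for $p=\infty$, and linear for $p=2$. These are the familiar rates of gradient descent on smooth convex functions (see, e.g., [2]). By Lemma 4.2, other radii cannot improve them as long as every step has a full model value of at most $f(x^i)$.

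As usual for worst-case bounds, the functions in Theorem 5.1 may depend on $N$. The next result shows that the slowdown also occurs asymptotically on one fixed, almost quadratic function.

**Theorem 5.2.** *Fix parameters with $\gamma>1$, and let $\delta\in(0,1)$. There are $f\in C^2(\mathbb R^2)$ and $x^0$ with*

$$
(1-\delta)\,\mathrm{Id}\preceq\nabla^2f\preceq(1+\delta)\,\mathrm{Id}
$$

*such that the theoretical method satisfies*

$$
\limsup_{N\to\infty}N^a\big(f(x^N)-f^*\big)=\infty\qquad\text{for every }a>\frac2{\gamma-1}.
$$

*Proof.* We join infinitely many sequences of the form (10), with $q=\lambda=1$. Block $l$ uses a number $\bar\omega_l$ and a stage $J_l$. Write $\bar\varepsilon_l=\varepsilon_{J_l}$, $\bar d_l=d_{J_l}$ and $\sigma_l=\bar\omega_l\bar\varepsilon_l/4$.

Start with $\bar\omega_1=\delta/8$. Given $\bar\omega_l$, choose $J_l$ so large that

$$
\bar\varepsilon_l\le\bar\omega_l^{\,l},\qquad\bar d_l\le\sigma_l^2/16,\qquad\bar\varepsilon_l\le\bar\varepsilon_{l-1}/4\quad(\text{if }l>1).
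$$

This is possible since $d_j=o(\varepsilon_j^2)$. Then set

$$
\bar\omega_{l+1}=\min\left\{\frac{\bar\omega_l}2,\ \frac{\bar d_l}{10\bar\varepsilon_l^2}\right\}.
$$

Block $l$ consists of the numbers $\sqrt{\sigma_l^2-4k\bar d_l}$ for $0\le k\le\bar N_l:=\lfloor\sigma_l^2/(8\bar d_l)\rfloor$. Let $(t_i)$ be the concatenation of the blocks. It is decreasing, since $\sigma_{l+1}\le\sigma_l/8$. For $i$ in block $l$, put $j(i)=J_l$ and $\omega_i=\bar\omega_l$. Finally, let

$$
\psi''(s)=1+\sum_{l\ge1}\bar\omega_l\,\chi(s/\bar\varepsilon_l).
$$

This function is continuous, nonincreasing on $[0,\infty)$, and at most $1+2\bar\omega_1$.

We check the assumptions of Lemma 4.4 for $i$ in block $l$. Inside the block, $e_i=\bar d_l$. At its last index,

$$
\frac{\sigma_l^2}2\ge e_i\ge\frac{\sigma_l^2}4-\frac{\sigma_l^2}{128}-\frac{\sigma_l^2}{16}\ge\bar d_l .
$$

So $\bar d_l\le e_i\le\bar\omega_l\bar\varepsilon_l^2/32$ in all cases. Condition (a) follows from $t_i\le\sigma_l$, and (c) follows from the choice of $\bar\omega_{l+1}$.

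For (b), let $s\in[\bar\varepsilon_l/2,\bar\varepsilon_l]$. The summands of $\psi''$ with index below $l$ are constant on $[0,s]$ and do not contribute to $m(s)$. The remaining summands vanish at $s$. Hence (9) gives

$$
\frac{\bar\omega_l\bar\varepsilon_l^2}{32}\le m(s)\le\sum_{k\ge l}\frac{\bar\omega_k\bar\varepsilon_k^2}8\le\frac{\bar\omega_l\bar\varepsilon_l^2}4,
$$

which implies (b).

Lemma 4.4, with $\bar\omega_1$ in place of $\delta$, yields a function with the stated Hessian bounds and $f^*=0$. The last index of block $l$ is at least $\bar N_l$, so monotonicity gives $f(x^{\bar N_l})\ge\sigma_l^2/8$. Since $\bar\varepsilon_l^{1/l}\le\bar\omega_l\le1$,

$$
\sigma_l^2=\bar\varepsilon_l^{\,2+o(1)},\qquad\bar N_l=\bar\varepsilon_l^{\,1-\gamma+o(1)}.
$$

This proves the claim. $\square$

By Lemma 3.2, the exponent $2/(\gamma-1)$ is exact for this function, and deleting the Hessians from the model restores at least linear convergence. On the same function, every gradient step $x\mapsto x-\nabla f(x)$ multiplies the distance to the minimizer by at most $\delta$.

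## 6 Conclusion and outlook

We have determined the worst-case rate that can be added to the convex convergence theorem of [6], for both methods and all reduction factors in $(0,1)$. With equal factors, the methods have the rates of gradient descent. When the tolerance shrinks faster than the radius, the second-order model can force many barely acceptable steps, which the first-order model avoids.

Three questions remain.

- For maxima of functions with uniformly Lipschitz Hessians, the model error is cubic [9] and our constructions do not apply. We do not know the exact rates of the methods of [6] on that class.
- The example in Lemma 4.6 needs only one null step per accepted step. The worst-case total number of samples of the practical method is not determined here.
- We do not know whether Lemma 4.6 holds in two variables, or whether the practical method admits a fixed strongly convex example like the one in Theorem 5.2.

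## References

[1] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. In *Proceedings of the 34th International Conference on Machine Learning*, 2017.

[2] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165:471–507, 2017.

[3] J. V. Burke, A. S. Lewis, and M. L. Overton. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM Journal on Optimization*, 15(3):751–779, 2005.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180, 2017.

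[6] B. Gebken. Using second-order information in gradient sampling methods for nonsmooth optimization. arXiv:2210.04579. Numbering refers to the version of October 10, 2022.

[7] B. Gebken. Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods. arXiv:2410.01382, 2024.

[8] B. Gebken and M. Ulbrich. Enclosing minima in nonsmooth optimization via trust regions of higher-order cutting-plane models. arXiv:2603.23261, 2026.

[9] B. Gebken and M. Ulbrich. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.

[10] E. S. Helou, S. A. Santos, and L. E. A. Simões. On the local convergence analysis of the gradient sampling method for finite max-functions. *Journal of Optimization Theory and Applications*, 175(1):137–157, 2017.

[11] A. S. Lewis and C. J. S. Wylie. A simple Newton method for local nonsmooth optimization. arXiv:1907.11742, 2019.

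[12] W. F. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. arXiv:1309.7922, 2013.
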